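# Smoothed exact penalties solve H-matrix linear complementarity problems in polylogarithmically many Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many Newton steps are needed to solve an affine variational inequality on a box, or with any separable maximal monotone term. Suppose that its matrix is an H-matrix with unit diagonal, and let $T$ be the maximum norm of the inverse of the comparison matrix. We prove that a smoothing Newton method with unit steps, started anywhere, reduces the error to $\varepsilon$ times the initial residual with $O(\log(2T)\log(2T/\varepsilon))$ linear systems. The constant is absolute, and symmetry is not required. For polynomially conditioned problems, the best previous bound known to us was of order $n^{1/3}$ and was restricted to symmetric M-matrices. For diagonally dominant problems on a box we obtain randomized algorithms with nearly linear arithmetic cost and, in the symmetric case, polylogarithmic depth. In contrast, Newton's method on the minimum, Fischer–Burmeister or de André–Silva reformulation can need a number of steps proportional to $n$.

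**Keywords** Variational inequality · Exact penalty · Smoothing Newton method · Linear complementarity · H-matrix · Iteration complexity

## 1 Introduction

Consider the problem of finding $x\in\mathbb R^n$ such that

$$0\in F(x)+B(x),\qquad F(x)=Mx+q, \tag{VIP}$$

where $B(x)=B_1(x_1)\times\dots\times B_n(x_n)$ and each $B_i$ is a maximal monotone operator on $\mathbb R$. If $B_i$ is the normal cone to an interval $[l_i,u_i]$, possibly unbounded, this is a variational inequality on a box. The intervals $[0,\infty)$ give the linear complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad \langle F(x),x\rangle=0. \tag{LCP}$$

A standard approach rewrites the problem as an equation and applies Newton's method. In 2010, de André and Silva [11] derived such an equation from differentiable exact penalties. In their experiments it was almost as reliable as the Fischer–Burmeister equation and needed about as few steps as the equation based on the minimum. They also compared the three equations without any line search. This raises a theoretical question: by how much can the choice of the equation reduce the number of Newton steps?

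We address this question for H-matrices with positive diagonal, that is, matrices that become strictly diagonally dominant after a positive scaling of the columns. This class contains the nonsingular M-matrices, and so it covers the usual finite difference obstacle problems, discounted optimal stopping and stopping games.

In 1970, Chandrasekaran [4] showed that at most $n$ linear systems solve (LCP) for an M-matrix. In 1985, Pang and Chandrasekaran [20] obtained a linear number of pivots for a class that includes H-matrices with positive diagonal. Interior point methods need $O(\sqrt n)$ systems per digit on monotone problems [16]. In 2025, Vladu [23] lowered this to $n^{1/3}$, up to logarithmic factors, for symmetric M-matrices. For graph Laplacians, Chen, Peng and Wang [6] had given a combinatorial algorithm with nearly linear running time. Vladu noted that it is unclear how far that algorithm can be parallelized, and his own has depth of order $n^{1/3}$. Other approaches avoid a power of $n$ at a price: the smoothing method of Burke and Xu [2] has a bound polynomial in a condition number of $M$, and multigrid methods [15] rely on a hierarchy of meshes.

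In this paper we show that neither a power of the dimension nor a power of the condition number is needed. Write $P=I-M$, and let $\|\cdot\|$ denote the maximum norm and its induced matrix norm. Our results are the following.

1. If $M$ is an H-matrix with unit diagonal and $T=\|(I-|P|)^{-1}\|$, then $O(\log(2T)\log(2T/\varepsilon))$ linear systems reduce the error to $\varepsilon$ times the initial residual (Theorem 4.2).
2. If $\|P\|\le1$ and a solution exists, then $O(\log^2(2/\varepsilon))$ systems reduce the residual to $\varepsilon$ times the initial distance to the solutions. Here $M$ may be singular (Theorem 4.3).
3. On a box, diagonally dominant problems can be solved with a nearly linear expected number of arithmetic operations. Symmetric ones can also be solved in polylogarithmic depth (Corollary 4.4).

When $T$ and $1/\varepsilon$ are polynomial in $n$, the first bound is $O(\log^2n)$. The pivoting bounds do not involve $T$ or $\varepsilon$, so they can still be better for exponentially ill-conditioned data.

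The smoothing we use is the logistic one of Chen and Mangasarian [5], see also [14], with a shift in each coordinate. For stopping problems it corresponds to entropy regularized policy iteration, studied for example in [3, 12]. Bounding a derivative by the preceding one, as we do in Lemma 2.1, is an idea of Bach [1], used in the maximum norm in [10]. The new point is that both the Newton error and the effect of changing the smoothing parameter act, up to a negligible term, as perturbations of the *bounds* and not of $q$. Under diagonal dominance the solution is nonexpansive in the bounds, however sensitive it is to $q$.

Section 2 defines the smoothed penalty. Section 3 proves a complexity bound for arbitrary P-matrices. Section 4 derives the results above and an extension to certain nonlinear monotone problems. Section 5 gives lower bounds for other methods.

## 2 Smoothing the exact penalty

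Let $\Pi=(I+B)^{-1}$, which for a box is the projection, and let $\psi(z)\stackrel{\rm def}{=}z-\Pi(z)$. Both maps act coordinatewise, and their components are nondecreasing and 1-Lipschitz. Define

$$Z(x)\stackrel{\rm def}{=}x-F(x)=Px-q,\qquad W(x)\stackrel{\rm def}{=}F(x)+\psi(Z(x))=x-\Pi(Z(x)).$$

The zeros of $W$ are exactly the solutions of (VIP). For (LCP), the exact penalty of [11] has components

$$\min\Big\{\frac{\zeta^2x_i^2}{1+\zeta^2x_i^2}F(x)_i+cx_i,\ F(x)_i\Big\},\qquad c,\zeta>0, \tag{1}$$

and $W(x)=\min\{x,F(x)\}$ is its limit for $c=1$ and $\zeta\to0$.

Let $\rho(t)=e^{-t}/(1+e^{-t})^2$ be the logistic density. It is even and $(\log\rho)'(t)=-\tanh(t/2)$. Hence

$$\rho(t)\le e^{-|t|},\qquad \rho(t+s)\le e^{|s|}\rho(t). \tag{2}$$

Given $\tau>0$ and a shift $w\in\mathbb R^n$, we define

$$\psi_\tau(z)_i\stackrel{\rm def}{=}\int_{\mathbb R}\psi_i\big(z_i+\tau(t+w_i)\big)\rho(t)\,dt,\qquad W_\tau(x)\stackrel{\rm def}{=}F(x)+\psi_\tau(Z(x)). \tag{3}$$

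On a box the integral is elementary:

$$\psi_\tau(z)_i=\tau\log\big(1+e^{(z_i-u_i)/\tau+w_i}\big)-\tau\log\big(1+e^{(l_i-z_i)/\tau-w_i}\big),$$

where a term with an infinite bound is zero. For (LCP) this gives

$$W_\tau(x)_i=-\tau\log\big(e^{-F(x)_i/\tau}+e^{-w_i}e^{-x_i/\tau}\big).$$

For a general $B$ we assume that the scalar functions in (3) and their derivatives can be evaluated, and we count linear systems.

The substitution $y=z_i+\tau(t+w_i)$ shows that $\psi_\tau(z)$ is smooth in $(z,\tau)$ for $\tau>0$. The derivative of its $i$-th component with respect to $z_i$ is

$$\sigma_i(z_i)=\int\psi_i'\big(z_i+\tau(t+w_i)\big)\rho(t)\,dt=\frac1\tau\int\psi_i'(y)\,\rho\Big(\frac{y-z_i}\tau-w_i\Big)dy\in[0,1]. \tag{4}$$

What matters in the next two estimates is the factor $\sigma_i$ on their right-hand sides.

**Lemma 2.1** *Let $\tau,\Lambda>0$ and $\|w\|\le\Lambda$. For all $z$, all $h$ with $\|h\|\le\tau$ and all $i$,*

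$$\big|\psi_\tau(z+h)_i-\psi_\tau(z)_i-\sigma_i(z_i)h_i\big|\le\sigma_i(z_i)\,h_i^2/\tau, \tag{5}$$

$$\big|\partial_\tau\psi_\tau(z)_i\big|\le2\Lambda\,\sigma_i(z_i)+2e^{-\Lambda}. \tag{6}$$

*Proof* By (2) and (4), $e^{-|s|/\tau}\sigma_i(z_i)\le\sigma_i(z_i+s)\le e^{|s|/\tau}\sigma_i(z_i)$. Therefore

$$|\sigma_i(z_i+s)-\sigma_i(z_i)|\le(e^{|s|/\tau}-1)\,\sigma_i(z_i).$$

Integrating from $0$ to $h_i$ bounds the left side of (5) by $\tau(e^a-1-a)\sigma_i(z_i)$, where $a=|h_i|/\tau\le1$. Since $e^a-1-a\le a^2$ on $[0,1]$, we get (5).

As $\psi_i$ is Lipschitz, we may differentiate (3) under the integral sign:

$$\partial_\tau\psi_\tau(z)_i=\int(t+w_i)\,\psi_i'\big(z_i+\tau(t+w_i)\big)\rho(t)\,dt.$$

Now $|t+w_i|\le2\Lambda+(|t|-\Lambda)_+$ and $0\le\psi_i'\le1$. Moreover, $\int(|t|-\Lambda)_+\rho(t)\,dt\le2e^{-\Lambda}$ by (2). This proves (6). □

The shift lets us make the smoothing almost invisible at the starting point.

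**Lemma 2.2** *Given $z\in\mathbb R^n$ and $\tau,\Lambda>0$, there is a shift with $\|w\|\le\Lambda$ and $\|\psi_\tau(z)-\psi(z)\|\le\tau e^{-\Lambda}$.*

*Proof* Regard $g(w_i)=\psi_\tau(z)_i-\psi_i(z_i)$ as a function of $w_i$. It is nondecreasing and $\tau$-Lipschitz. Since $\psi_i$ is nondecreasing and 1-Lipschitz,

$$g(\Lambda)\ge-\tau\int(-t-\Lambda)_+\rho(t)\,dt\ge-\tau e^{-\Lambda}.$$

Likewise $g(-\Lambda)\le\tau e^{-\Lambda}$. Take $w_i=\Lambda$ if $g(\Lambda)\le0$, and $w_i=-\Lambda$ if $g(-\Lambda)\ge0$. Otherwise $g$ has a zero in $(-\Lambda,\Lambda)$, and any point of this interval within $e^{-\Lambda}$ of the zero will do. Bisection finds one in $O(1+\Lambda)$ steps. □

## 3 Complexity results

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$, and put

$$H(D)\stackrel{\rm def}{=}M+DP=I-(I-D)P,\qquad D\in\mathcal D.$$

The Jacobian of $W_\tau$ at $x$ is $H(D)$ with $D_{ii}=\sigma_i(Z(x)_i)$. The determinant of $H(D)=D+(I-D)M$ is a convex combination of $1$ and the principal minors of $M$. It is therefore positive when $M$ is a P-matrix. The following assumption is in force in this section.

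**Assumption 3.1** *$M$ is a P-matrix, $\|P\|\le2$, and we know numbers $1\le\chi\le\kappa$ such that*

$$\|H(D)^{-1}D\|\le\chi,\qquad\|H(D)^{-1}\|\le\kappa\qquad\text{for all }D\in\mathcal D.$$

Such numbers exist by compactness. The condition $\|P\|\le2$ can always be arranged by multiplying the rows of (VIP) by positive constants.

The two constants play different roles. Taking difference quotients of the $\psi_i$, we can write $W(x)-W(y)=H(D)(x-y)$ for some $D\in\mathcal D$. Hence

$$\kappa^{-1}\|x-y\|\le\|W(x)-W(y)\|\le(1+\|P\|)\|x-y\|, \tag{7}$$

and the same holds for $W_\tau$. Thus $\kappa$ is the error bound constant of Chen and Xiang [7]. On the other hand, translating the box by a vector $a$ replaces $\psi(z)$ by $\psi(z-a)$, and this moves the solution by $H(D)^{-1}Da$ for some $D\in\mathcal D$. Thus $\chi$ measures sensitivity to the bounds.

We use both constants through the following implication, valid for $a,b\ge0$:

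$$|v_i|\le aD_{ii}+b\ \text{ for all }i\quad\Longrightarrow\quad\|H(D)^{-1}v\|\le a\chi+b\kappa. \tag{8}$$

Indeed, such a vector can be written as $v=Dv^1+v^2$ with $\|v^1\|\le a$ and $\|v^2\|\le b$.

From now on,

$$\Lambda\stackrel{\rm def}{=}\log(64\chi\kappa),$$

and the shift $w$ is fixed, with $\|w\|\le\Lambda$. We first show that the zeros of $W_\tau$ move at a speed that is only logarithmic in $\kappa$.

**Proposition 3.2** *For each $\tau>0$, $W_\tau$ has a unique zero $x(\tau)$. Problem* (VIP) *has a unique solution $x^*$. Setting $x(0)=x^*$, we have*

$$\|x(\tau)-x(\tilde\tau)\|\le3\chi\Lambda\,|\tau-\tilde\tau|\qquad\text{for all }\tau,\tilde\tau\ge0.$$

*Proof* Hadamard's theorem states that a $C^1$ map from $\mathbb R^n$ to itself whose Jacobians have uniformly bounded inverses is a homeomorphism onto $\mathbb R^n$ [19, Theorem 5.3.10]. So $x(\tau)$ exists and is unique. By the implicit function theorem it is differentiable, with

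$$\dot x(\tau)=-H(D)^{-1}(\partial_\tau\psi_\tau)(z),\qquad z=Z(x(\tau)),\quad D_{ii}=\sigma_i(z_i).$$

By (6) and (8),

$$\|\dot x(\tau)\|\le2\Lambda\chi+2\kappa e^{-\Lambda}\le3\chi\Lambda.$$

In particular, $x(\tau)$ has a limit as $\tau\downarrow0$. Since $W_\tau\to W$ uniformly, the limit is a zero of $W$. By (7), it is the only one. □

Next, we show that the region of quadratic convergence does not depend on $\kappa$ or on $n$.

**Proposition 3.3** *Let $H$ be the Jacobian of $W_\tau$ at $x$. If $\|y-x\|\le\tau/2$, then*

$$\big\|H^{-1}\big(W_\tau(y)-W_\tau(x)-H(y-x)\big)\big\|\le\frac{4\chi}{\tau}\|y-x\|^2.$$

*Proof* Write $H=H(D)$, $z=Z(x)$ and $h=P(y-x)$, so that $\|h\|\le2\|y-x\|\le\tau$. As $F$ is affine, the vector to which $H^{-1}$ is applied equals $\psi_\tau(z+h)-\psi_\tau(z)-Dh$. By (5), its $i$-th entry is at most $D_{ii}\|h\|^2/\tau$ in absolute value. Apply (8) with $b=0$. □

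These two results suggest the following method, which has no merit function and no line search.

**Smoothed Penalty Newton method (SPN)** *Choose any $x^0\in\mathbb R^n$, and stop if $W(x^0)=0$. Set*

$$\tau_0=e^\Lambda\|W(x^0)\|,\qquad\delta=\frac1{200\chi^2\Lambda}.$$

*Choose $w$ by Lemma 2.2 with $z=Z(x^0)$ and $\tau=\tau_0$. For $k=0,1,\dots$:*

1. *Set $\tau_{k+1}=(1-\delta)\tau_k$, and let $H_k$ be the Jacobian of $W_{\tau_{k+1}}$ at $x^k$.*
2. *Find $d^k$ such that $\|H_kd^k+W_{\tau_{k+1}}(x^k)\|\le e^{-\Lambda}\tau_{k+1}$.*
3. *Set $x^{k+1}=x^k+d^k$.*

**Theorem 3.4** *Under Assumption 3.1, the SPN iterates satisfy*

$$\|x^k-x^*\|\le256\,\chi^2\kappa\Lambda\,(1-\delta)^k\,\|W(x^0)\|.$$

*In particular, for $\varepsilon\in(0,1]$ we have $\|x^k-x^*\|\le\varepsilon\|W(x^0)\|$ after*

$$O\big(\chi^2\log(2\kappa)\log(2\kappa/\varepsilon)\big)$$

*steps, where the constant is absolute.*

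*Proof* We prove by induction that

$$\|x^k-x(\tau_k)\|\le\frac{\tau_k}{32\chi}. \tag{9}$$

The choices of $\tau_0$ and $w$ give $\|W_{\tau_0}(x^0)\|\le2e^{-\Lambda}\tau_0$. Since $\kappa e^{-\Lambda}=1/(64\chi)$, inequality (7) for $W_{\tau_0}$ yields (9) for $k=0$.

Assume (9), and write $\tau=\tau_{k+1}$ and $y=x(\tau)$. By Proposition 3.2 and $\delta\le1/200$,

$$\|x^k-y\|\le\Big(\frac1{32}+\frac3{200}\Big)\frac{\tau_k}\chi\le\frac{\tau}{16\chi}. \tag{10}$$

As $W_\tau(y)=0$, Proposition 3.3 gives

$$\|x^k-H_k^{-1}W_\tau(x^k)-y\|\le\frac{4\chi}\tau\Big(\frac\tau{16\chi}\Big)^2=\frac\tau{64\chi}.$$

The tolerance in Step 2 adds at most $\kappa e^{-\Lambda}\tau=\tau/(64\chi)$. This proves (9) for $k+1$.

Finally, (9) and Proposition 3.2 give $\|x^k-x^*\|\le4\chi\Lambda\tau_k$, which is the stated estimate. The step count follows from $(1-\delta)^k\le e^{-\delta k}$ and $\chi\le\kappa$. □

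The fixed rate $\delta$ is conservative. The next result gives a computable test for accepting a faster update of the parameter.

**Proposition 3.5** *Let $d$ be the exact Newton direction for $W_\tau$ at $x$. If $\|d\|\le\tau/(64\chi)$, then $\|x-x(\tau)\|\le\tau/(32\chi)$.*

*Proof* Let $H$ be the Jacobian at $x$ and let $\|y-x\|\le2\|d\|$. By Proposition 3.3,

$$\|y-H^{-1}W_\tau(y)-x\|\le\|d\|+16\chi\|d\|^2/\tau\le2\|d\|.$$

By Brouwer's theorem, the map $y\mapsto y-H^{-1}W_\tau(y)$ has a fixed point in this ball. That point is $x(\tau)$. □

Thus, after each iteration one may try any pair $(x,\tau)$ with $0<\tau<\tau_k$ and keep it if it passes the test. This preserves (9), and hence Theorem 3.4.

On a box, the exact solution can be recovered by the finite termination argument of Fischer and Kanzow [13]. In this case each $\psi_i$ is piecewise affine. A *semismooth Newton step* from $x$ goes to $x-H(D)^{-1}W(x)$, where $D_{ii}$ is the slope of $\psi_i$ on a closed piece containing $Z(x)_i$.

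**Proposition 3.6** *Suppose that $B$ is the normal cone to a box. Let $\gamma$ be the smallest nonzero distance between some $Z(x^*)_i$ and a finite endpoint of $[l_i,u_i]$, with $\gamma=\infty$ if there is none. If $\|P(x-x^*)\|<\gamma$, then one semismooth Newton step from $x$ gives $x^*$.*

*Proof* Every closed piece that contains $Z(x)_i$ also contains $Z(x^*)_i$. Otherwise, an endpoint different from $Z(x^*)_i$ would lie at distance less than $\gamma$ from it. Hence $W(x)=W(x)-W(x^*)=H(D)(x-x^*)$. □

## 4 Diagonally dominant matrices and H-matrices

We now specialize Theorem 3.4. A matrix with positive diagonal that is diagonally dominant by rows satisfies $\|P\|\le1$ once each row is divided by its diagonal entry. Strict dominance gives $\|P\|<1$.

**Lemma 4.1** *If $\|P\|\le1-1/T$ for some $T\ge1$, then Assumption 3.1 holds with $\chi=1$ and $\kappa=T$.*

*Proof* All principal submatrices of $I-tP$ are nonsingular for $t\in[0,1]$, so $M$ is a P-matrix. The Neumann series gives $\|H(D)^{-1}\|\le T$. Now let $H(D)y=Db$, that is, $y=(I-D)Py+Db$. Choose $i$ with $|y_i|=\|y\|$. Then

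$$\big(1-(1-D_{ii})\|P\|\big)\|y\|\le D_{ii}\|b\|.$$

The factor on the left is positive and at least $D_{ii}$. Hence $\|y\|\le\|b\|$. □

A matrix with unit diagonal is an H-matrix exactly when $|P|$, the matrix of absolute values, has spectral radius less than one. Its comparison matrix is $I-|P|$. We can now prove the main result.

**Theorem 4.2** *Suppose that $|P|$ has spectral radius less than one, and let $T=\|(I-|P|)^{-1}\|$. For every $q$, $B$, $x^0$ and $\varepsilon\in(0,1]$, a point with $\|x-x^*\|\le\varepsilon\|W(x^0)\|$ can be computed by solving one linear system with matrix $I-|P|$ and*

$$O\big(\log(2T)\,\log(2T/\varepsilon)\big)$$

*systems with matrices $H(D)$, $D\in\mathcal D$. On a box, $x^*$ itself is found with*

$$O\big(\log(2T)\,\log\big(2T(1+\|W(x^0)\|/\gamma)\big)\big)$$

*systems, where $\gamma$ is as in Proposition 3.6. The constants are absolute.*

*Proof* Let $\mathbf 1$ be the vector of ones, $v=(I-|P|)^{-1}\mathbf 1$ and $V=\operatorname{diag}(v)$. Then $1\le v_i\le T$ and $|P|v=v-\mathbf 1$. Consequently $\tilde P=V^{-1}PV$ satisfies

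$$\|\tilde P\|=\max_i\,(v_i-1)/v_i\le1-1/T.$$

In the variable $\tilde x=V^{-1}x$, the problem has data $I-\tilde P$, $V^{-1}q$ and $V^{-1}B(V\cdot)$. The last operator is again separable and maximal monotone, with resolvent $V^{-1}\Pi(V\cdot)$. So the new residual is $\tilde W(\tilde x)=V^{-1}W(x)$, and

$$\|\tilde W(\tilde x^0)\|\le\|W(x^0)\|,\qquad\|x-x^*\|\le T\|\tilde x-\tilde x^*\|.$$

Apply Lemma 4.1 and Theorem 3.4 to the scaled problem, with accuracy $\varepsilon/T$. Its Newton matrices are $V^{-1}H(D)V$, so each step is a system with some $H(D)$.

On a box, try a semismooth Newton step from every iterate and stop if it gives a solution. The gap of the scaled problem is at least $\gamma/T$. By Proposition 3.6, the trial succeeds once $\|\tilde x-\tilde x^*\|<\gamma/T$. □

For example, the standard finite difference Laplacian on a unit cube, with Dirichlet conditions and mesh size $h\le1/2$, has $T=O(h^{-2})$. Problems with one or two arbitrary obstacles therefore need $O(\log(1/h)\log(1/(h\varepsilon)))$ steps. The value of a discounted stopping game solves

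$$x=\min\{u,\max\{l,\ r+\beta Qx\}\},$$

with $Q$ stochastic and $0<\beta<1$, so that $T=1/(1-\beta)$. The choice $B_i(t)=-1/t$, for $t>0$, gives the matrix scaling problem treated in [23].

If accuracy is measured by the residual, the condition number disappears altogether.

**Theorem 4.3** *Suppose that $\|P\|\le1$ and that* (VIP) *has a solution. Let $R$ be the distance from $x^0$ to the solution set, which need not be known. For $\varepsilon\in(0,1]$, a point with $\|W(x)\|\le\varepsilon R$ can be computed with $O(\log^2(2/\varepsilon))$ Newton steps. The constant is absolute.*

*Proof* Put $\eta=\varepsilon/4$ and replace $Z$ by $\hat Z(x)=(1-\eta)Z(x)+\eta Z(x^0)$. The new problem satisfies Lemma 4.1 with $T=1/\eta$. Let $\hat x=\Pi(\hat Z(\hat x))$ be its solution, and let $x^*$ be a solution of (VIP) nearest to $x^0$. As $\Pi$ and $Z$ are nonexpansive,

$$\|\hat x-x^*\|\le(1-\eta)\|\hat x-x^*\|+\eta R.$$

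Thus $\|\hat x-x^*\|\le R$, and

$$\|W(\hat x)\|\le\|\hat Z(\hat x)-Z(\hat x)\|\le\eta\|\hat x-x^0\|\le\varepsilon R/2.$$

Both problems have the same residual at $x^0$. Its norm is at most $2R$, because $W$ is 2-Lipschitz. Theorem 3.4, with accuracy $\varepsilon/8$, yields $\|x-\hat x\|\le\varepsilon R/4$ in $O(\log^2(2/\varepsilon))$ steps. Then $\|W(x)\|\le\varepsilon R$. □

Let us turn these counts into running times. We count real arithmetic operations, exponentials and logarithms at unit cost. We use two known randomized solvers. Given a matrix $A$ of order $n\ge2$ with at most $m\ge n$ nonzero entries, each returns with high probability a vector $d$ with $\|Ad-b\|\le\eta\|b\|$.

- If $\|I-A\|\le1-1/T$, this takes $m\log^{O(1)}(nT/\eta)$ operations [8, 9].
- If $A$ is symmetric, positive definite and diagonally dominant, with condition number $K$, this takes $m\log^{O(1)}(nK/\eta)$ operations and parallel depth $\log^{O(1)}(nK/\eta)$ [21].

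**Corollary 4.4** *Consider* (VIP) *on a box, where $\|P\|\le1-1/T$ and $M$ has at most $m\ge n\ge2$ nonzero entries. Let $\varepsilon\in(0,1]$.*

1. *A point with $\|x-x^*\|\le\varepsilon\|W(x^0)\|$ can be computed with an expected number of $m\log^{O(1)}(nT/\varepsilon)$ operations.*
2. *Suppose also that $\Delta M$ is symmetric for a given diagonal matrix $\Delta$ with entries in $[1,U]$. Then such a point can be computed with expected work $m\log^{O(1)}(nTU/\varepsilon)$ and expected depth $\log^{O(1)}(nTU/\varepsilon)$.*

*Both bounds also hold, with $T=4/\varepsilon$, for the task of Theorem 4.3 on a box.*

*Proof* Computing $w$ takes $O(\log(2T))$ operations per coordinate, independently for each coordinate. Apart from its linear system, an iteration takes $O(m)$ operations and depth $O(\log n)$.

Let $b=-W_{\tau_{k+1}}(x^k)$. By (7) and (10), $\|b\|\le\tau_{k+1}/8$. Step 2 is therefore satisfied if

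$$\|H_kd-b\|\le\|b\|/(8T). \tag{11}$$

This inequality can be checked, and the solver can be repeated when it fails. Since $\|I-H_k\|\le1-1/T$, the first claim follows.

For the second, write $H_k=I-\Theta P$ with $\Theta\in\mathcal D$. Raise the diagonal entries of $\Theta$ that are below $1/(32T^2)$ to this value, and call the results $\tilde\Theta$ and $\tilde H$. If $\|\tilde Hd-b\|\le\|b\|/(16T)$, then $\|d\|\le2T\|b\|$, and (11) follows from $\|\tilde H-H_k\|\le1/(32T^2)$. The matrix

$$\Delta\tilde\Theta^{-1}\tilde H=\Delta\tilde\Theta^{-1}-\Delta P$$

is symmetric and diagonally dominant, with eigenvalues in $[1/T,\,33T^2U]$. The scaling factors lie in $[1,32T^2U]$. It therefore suffices to apply the second solver with $1/\eta$ polynomial in $TU$.

The last assertion holds because the proof of Theorem 4.3 only multiplies $P$ by a scalar and changes $q$. □

The second part includes the flow diffusion problems of [6, 23], which minimize a Laplacian quadratic over the nonnegative orthant. For polynomially bounded data and accuracy, it lowers the depth from order $n^{1/3}$ to a power of $\log n$ and keeps the work nearly linear.

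We end this section with nonlinear problems. Here $F$ need not have any dominance property. It is enough that it be well conditioned in a norm $\|x\|_S=\langle x,Sx\rangle^{1/2}$ defined by a diagonally dominant matrix, such as a discrete energy norm. The outer iteration is the classical one of Lions and Stampacchia [17].

**Theorem 4.5** *Let $S$ be symmetric, positive definite and diagonally dominant. Let $F:\mathbb R^n\to\mathbb R^n$ satisfy, for some $0<\alpha\le\beta$ and all $x,y$,*

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|_S^2,\qquad\|F(x)-F(y)\|_{S^{-1}}\le\beta\|x-y\|_S.$$

*Let $K\ge2$ bound $n$, $\beta/\alpha$ and the condition number of $S$. Then the $S$-distance to the solution of $0\in F(x)+B(x)$ can be multiplied by at most $\varepsilon\in(0,1]$ using $O((\beta/\alpha)^2\log(2/\varepsilon))$ evaluations of $F$ and $O(\log^2K)$ diagonally dominant linear systems per evaluation.*

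*Proof* We have $S\preceq S+K^{-1}\operatorname{diag}(S)\preceq2S$. Replace $S$ by the middle matrix and $\alpha$ by $\alpha/2$. The inequalities on $F$ still hold, and the condition number is at most $2K$. With $\Delta=\operatorname{diag}(S)$, we now have $\|I-\Delta^{-1}S\|\le1-1/(K+1)$.

Put $t=\alpha/\beta^2$ and $r=\alpha^2/\beta^2$. Let $G(x)$ be the solution $y$ of

$$0\in S(y-x)+tF(x)+tB(y). \tag{12}$$

Thus $G=(I+tS^{-1}B)^{-1}\circ(I-tS^{-1}F)$. In the $S$-norm the first factor is nonexpansive, and the second is Lipschitz with constant $\sqrt{1-r}\le1-r/2$. The unique fixed point $x^*$ of $G$ is the solution.

After multiplication by $\Delta^{-1}$, problem (12) satisfies Lemma 4.1 with $T=K+1$. By (7), its residual at $x$ is at most $2\|x-G(x)\|$. Passing to the maximum norm and back costs a factor of at most $\sqrt{2nK}$. Hence $O(\log^2K)$ steps of SPN, started at $x$, give a point $y$ with

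$$\|y-G(x)\|_S\le\frac r8\|x-G(x)\|_S\le\frac r4\|x-x^*\|_S.$$

It follows that $\|y-x^*\|_S\le(1-r/4)\|x-x^*\|_S$. Repeating this step proves the claim. □

## 5 Comparison with other Newton-type methods

We first show that the usual unsmoothed reformulations cannot satisfy Theorem 4.2. For the minimum function, the slow advance of the free boundary used below is well known, see [15].

Let $n=2m$ with $m\ge2$, and consider (LCP) with

$$F(x)_i=x_i-\tfrac12(x_{i-1}+x_{i+1})+m^{-2},\qquad x_0=1,\quad x_{n+1}=0. \tag{13}$$

Direct substitution shows that the solution is $x_i^*=(1-i/m)_+^2$. The vector $(I-|P|)^{-1}\mathbf 1$ has entries $i(n+1-i)$, so $T\le n^2$. Also $\|W(0)\|\le1/2$. Starting from the origin, Theorem 4.2 reaches any fixed accuracy in $O(\log^2n)$ steps.

**Proposition 5.1** *Let $\varphi:\mathbb R^2\to\mathbb R$ be locally Lipschitz and vanish at every point $(0,b)$ with $b>0$. Assume that it is $C^1$, with nonzero gradient, near each such point. Apply the generalized Newton method, with arbitrary step lengths and $x^0=0$, to the equations $\varphi(x_i,F(x)_i)=0$, with $F$ given by* (13). *Then $\|x^k-x^*\|\ge1/4$ whenever $k+1\le n/4$.*

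*Proof* The gradient of $\varphi$ at $(0,b)$, $b>0$, has the form $(a,0)$ with $a\ne0$. So, if $x_i=0$ and $F(x)_i>0$, the $i$-th Newton equation reads $d_i=0$. If $x^k_i=0$ for all $i>k$, then $F(x^k)_i=m^{-2}$ for all $i>k+1$, and these coordinates do not move. By induction, $x^k_i=0$ for $i>k$. Hence $\|x^k-x^*\|\ge x^*_{k+1}\ge1/4$. □

The hypotheses hold for the minimum, for the Fischer–Burmeister function and for (1). The statement concerns Newton directions, not their Levenberg–Marquardt regularizations.

Following the central path of (LCP) does not give the bound either. In the spirit of Todd and Ye [22], we count the segments needed to stay near that path. For $\Gamma\ge1$, let

$$\mathcal N_\Gamma\stackrel{\rm def}{=}\Big\{x>0\ \Big|\ F(x)>0,\ \max_ix_iF(x)_i\le\Gamma\min_ix_iF(x)_i\Big\}.$$

**Proposition 5.2** *For $m\ge1$ and $\Gamma\ge1$ there is an instance of* (LCP) *of order $n=m+2$, with solution $0$, whose matrix is a nonsymmetric M-matrix with unit diagonal and $T\le50\Gamma m^2$, and which has the following property. Every polygonal path in $\mathcal N_\Gamma$ from a point with $x_n\ge1$ to a point with $x_n\le1/2$ has at least $m/6$ segments.*

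*Proof* Put $\eta=1/(50\Gamma m^2)$ and define

$$F(x)_j=x_j-\tfrac12(x_n-j/m),\qquad j=1,\dots,m,$$

$$F(x)_{n-1}=x_{n-1}-(1-\eta)x_n,\qquad F(x)_n=x_n-(1-\eta)x_{n-1}.$$

Then $q\ge0$ and $\|P\|=1-\eta$. Let $x\in\mathcal N_\Gamma$ with $x_n\le1$. From $F(x)_{n-1}>0$ we get $x_nF(x)_n\le2\eta$, and so $x_jF(x)_j\le2\eta\Gamma$. In particular, $x_n=j/m$ implies $x_j\le1/(5m)$.

Suppose that a segment in $\mathcal N_\Gamma$ contains points with $x_n=(j-1)/m$ and $x_n=(j+1)/m$, where $1\le j<m$. At these points $x_j>0$ and $x_j>1/(2m)$, respectively. At their midpoint $x_n=j/m$ and $x_j>1/(4m)$, a contradiction. So along each segment $x_n$ covers a part of $[1/2,1]$ of length less than $3/m$. □

Finally, we show that a bound independent of $n$ must contain the factor $\log(1/\varepsilon)$. Consider a deterministic method that knows $n$ and $q$ and learns about $M$ only through queries. In a query it chooses $D\in\mathcal D$ and $b\in\mathbb R^n$, and receives $d=H(D)^{-1}b$ and $Md$. Evaluations of $F$ correspond to $D=I$. We use a resisting oracle in the sense of Nemirovski and Yudin [18].

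**Proposition 5.3** *Suppose that such a method makes $K$ queries and that $n\ge(K+3)^2$. There is an instance of* (LCP) *with unit diagonal, $\|P\|\le1/2$ and $\|W(0)\|=1$ on which its output satisfies $\|x-x^*\|\ge8^{-K-1}$.*

*Proof* Let $p^0$ be the first coordinate vector and $q=-p^0$. Treat the output $x$ as query number $K+1$, with $D=I$ and $b=x$. For $k=1,\dots,K+1$, reserve disjoint index sets $I_k\subset\{2,\dots,n\}$ of size $2(k+1)$.

When the query $(D_k,b^k)$ arrives, put $\Theta_k=I-D_k$ and split $I_k$ into two halves. For $j=1,2$, choose a vector $a^j$ supported on the $j$-th half and orthogonal to $b^1,\dots,b^k$. Normalize it so that $\|a^j\|_1=1$ and its positive entries add up to at least $1/2$. Let $f^j$ be the indicator vector of those entries, and let $c_j=\langle a^j,\Theta_kf^j\rangle\ge0$. Number the halves so that $c_1\le c_2$, and choose $t\in[1/2,1]$ with $tc_1=(1-t)c_2$. Define

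$$p^k=ta^1+(1-t)a^2,\qquad y^k=f^1-f^2.$$

Then $\|p^k\|_1=1$ and $\langle p^k,y^k_+\rangle\ge1/4$. Moreover, $p^k$ is orthogonal to $b^1,\dots,b^k$ and to $\Theta_ky^k$.

Answer the query using $P_k=\frac12\sum_{j=1}^ky^j(p^{j-1})^{\mathsf T}$ in place of $P$. The answer $d=b^k+\Theta_kP_kd$ agrees with $b^k$ on $I_j$ for $j>k$. On $I_k$, it differs from $b^k$ by a multiple of $\Theta_ky^k$. Hence $\langle p^j,d\rangle=0$ for all $j\ge k$, and so $P_{K+1}d=P_kd$. All answers are therefore correct for $P=P_{K+1}$, which has zero diagonal and norm at most $1/2$.

The solution satisfies $x^*=(Px^*-q)_+$. Thus $\langle p^0,x^*\rangle=1$ and, by induction, $x^*$ equals $\frac12\langle p^{k-1},x^*\rangle\,y_+^k$ on $I_k$ and $\langle p^k,x^*\rangle\ge8^{-k}$. Since $\langle p^{K+1},x\rangle=0$, we conclude that

$$\|x-x^*\|\ge\langle p^{K+1},x^*-x\rangle\ge8^{-K-1}.\qquad\square$$

Consider the class $\|P\|\le1-1/T$, with $T\ge2$ and $\varepsilon\le1/T$. Among bounds that do not depend on $n$, the step count of SPN on this class is thus within a factor $O(\log T)$ of the best possible for such methods. We do not know whether that factor can be removed. The numerical constants have not been optimized, and the method has not been tested computationally.
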